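# Horseshoe Gaussian Processes Without Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Horseshoe priors on the scalings of a squared-exponential Gaussian process were introduced to remove irrelevant variables. We show that they also escape the curse of dimensionality when every variable is relevant. Suppose that a bounded regression function on $[-1,1]^d$ satisfies $\|\partial^\nu f_0\|_\infty\lesssim(|\nu|!)^\gamma b^\nu$, with $\gamma\ge1$ and $b$ in an $\ell^p$ ball, as is typical for parametric differential equations. If $\gamma p<1$, the tempered posterior contracts in squared $L^2$ loss at rate $(\log(nd)/n)^{1-p/2-o(1)}$. This holds for every design distribution, without knowledge of $b$, $p$ or $\gamma$. For uniform design and $d\ge n$ the exponent is minimax, and no polynomial rate is possible if $\gamma p>1$. For noiseless data and $\gamma p<1$, the ordinary posterior with a nugget reaches a prescribed accuracy, outside a vanishing fraction of the inputs, from a nearly minimal number of evaluations. We also obtain polynomial rates for tempered deep posteriors over compositions of bounded depth, with logarithmic dependence on the width. Their exponent is optimal unless a dense layer after the first is the only bottleneck. Finally, we give examples in which selecting variables with a common scaling yields no polynomial rate, and in which a single layer yields at best a logarithmic rate under any prior on the scalings.

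## 1. Introduction

Gaussian processes (GPs) with a squared-exponential kernel and one scaling per input are a standard tool for regression and for emulating computer models [22]. Learning the scalings from data is called automatic relevance determination; see [5] for a recent survey. We first recall what is known about these processes when there are many inputs.

*GPs and sparsity.* A random scaling gives adaptation to smoothness [26], and several scalings give adaptation to anisotropy in fixed dimension [3]. In high dimension, one can select a few variables and rescale them by a common factor [27, 15]. Deep GPs with a selection step adapt to the compositional classes of [23], see [12]. Castillo and Randrianarisoa [8] replaced selection by independent horseshoe scalings. A very small scaling freezes the sample paths in its direction, and they show that this suffices for near-minimax rates. Their high-dimensional theorems concern Hölder functions with at most $(\log n)^{1/2-\delta}$ active inputs per function, and hidden layers of fixed width.

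*Smooth functions of many variables.* The output of a differential equation with a random coefficient usually depends on every term in an expansion of that coefficient. Such a function is not sparse. It is, however, very smooth, and its sensitivities $b_j$ to the inputs are $p$-summable for some $p<1$ [10, 9]. In the analytic case, well-chosen $N$-term polynomials have error $N^{1/2-1/p}$ in any dimension [10]. This rate is optimal and is nearly attainable from samples [1]. Dimension-free statistical rates are also known for neural operators [20]. Kernel results such as [11, 2] prescribe the scalings and place the target in the corresponding reproducing kernel Hilbert space (RKHS). That is restrictive for the squared-exponential kernel, whose RKHS contains no nonzero constant [24].

This paper addresses two questions suggested by [8].

1. *Can continuous scalings do more than imitate variable selection?* The analysis in [8] uses scalings that are either negligible or large. The authors point to the study of small scalings as a difficult problem.
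2. *Can GPs and deep GPs have polynomial rates when all inputs are active and all layers are wide?*

Our contributions are the following.

1. We prove a prior mass bound that covers all intermediate degrees of freezing (Theorem 7). It holds in $L^2(\mu)$ for every design distribution $\mu$.
2. We deduce that the tempered posterior of the single-layer prior of [8] adaptively attains the minimax exponent over analytic and Gevrey classes with $\gamma p<1$. No estimator has a polynomial rate when $\gamma p>1$ and $d\ge n$ (Theorems 1 and 2). For noiseless data we obtain the optimal sample size exponent, with the error measured outside a small set of inputs (Theorem 3).
3. We obtain rates for tempered deep posteriors over compositions of sparse Hölder layers and dense smooth layers, with logarithmic dependence on the width (Theorem 5). We prove that the exponent is optimal, except when it is determined only by a dense layer after the first.
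4. We show by examples that both distinct scalings and depth can improve the rate from subpolynomial to polynomial (Theorems 4 and 6).

The exponent $1-p/2$ is familiar from linear regression over $\ell^p$ balls [19]. To our knowledge, it was not known that a GP with learned scalings attains it over these nonlinear classes.

Section 2 describes the setting. Sections 3 and 4 treat the shallow and deep priors, and Section 5 lists open questions. The main results are proved in Section 6 from the bound stated in Section 7. The appendices contain the proof of that bound and the lower bound arguments.

*Notation.* Let $I=[-1,1]$ and $\mathbb N=\{0,1,\dots\}$, and let $\|\cdot\|_\mu$ be the $L^2(\mu)$ norm. For a multi-index $\nu$ we write $|\nu|=\sum\nu_j$, $\nu!=\prod\nu_j!$ and $b^\nu=\prod b_j^{\nu_j}$, with $0^0=1$. For a set $J$ we write $b^J=\prod_{j\in J}b_j$. Constants $c,C>0$ may vary, but never depend on $n$, the dimension, the width or $\mu$.

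## 2. The setting and the prior

We observe
$$Y_i=f_0(X_i)+\sigma_0\xi_i,\qquad i=1,\dots,n,$$
where the $X_i\sim\mu$ and $\xi_i\sim\mathcal N(0,1)$ are all independent. Here $\mu$ is any probability measure on $I^d$, $\sigma_0\ge0$ and $\|f_0\|_\infty\le1$.

### 2.1. Structural assumptions

*Summable sensitivities.* Let $\gamma\ge1$, $0<p<1$ and $K\ge2$. The class $\mathcal G_d(\gamma,p,K)$ consists of the smooth $f:I^d\to I$ for which some $b\in[0,\infty)^d$ satisfies
$$\sum_{j=1}^d b_j^p\le K,\qquad \|\partial^\nu f\|_\infty\le K(|\nu|!)^\gamma b^\nu\quad\text{for all }\nu\in\mathbb N^d. \tag{1}$$
The vector $b$ is unknown and need not be ordered. The case $\gamma=1$ is analytic regularity, and $\gamma>1$ is Gevrey regularity.

For example, let $u_x$ solve $-\nabla\cdot(a_x\nabla u_x)=g$ on a bounded domain with zero boundary values. Suppose that $a_x=\bar a+\sum_jx_j\psi_j\ge a_{\min}>0$ for all $x\in I^d$. Any bounded linear functional of $u_x\in H_0^1$ then satisfies the derivative bounds in (1) after normalisation, with $\gamma=1$ and $b_j=\|\psi_j\|_\infty/a_{\min}$ [10].

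We use throughout
$$\kappa=\frac{2p}{2-p},\qquad n_d=\frac n{\log(nd)},\qquad \Lambda(t)=\exp\{(\log t)^{\gamma p}\log\log t\}\quad(t\ge e^e).$$
If $\gamma p<1$, every fixed power of $\Lambda(t)$ is $t^{o(1)}$.

*Sparse Hölder functions.* The class $\mathcal S_d(\beta,t,K)$ consists of the $f:I^d\to I$ that depend on at most $t$ coordinates and have $\beta$-Hölder norm at most $K$. As in [8], let $m$ be the largest integer strictly below $\beta$. The norm bounds all derivatives of order at most $m$, and the $(\beta-m)$-Hölder constants, for $|\cdot|_\infty$, of those of order $m$.

*Wide compositions.* For $D\ge d$, consider $f=h_q\circ\dots\circ h_0$, where $h_0$ is defined on $I^d$, all intermediate values lie in $I^D$, and $h_q$ takes values in $I$. Each layer $i$ is of one of two types.

- In a *sparse* layer, all coordinate functions belong to $\mathcal S(\beta_i,t_i,K)$, with $t_i\ge1$. Set $\kappa_i=t_i/\beta_i$.
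- In a *dense* layer, all coordinate functions belong to $\mathcal G(\gamma_i,p_i,K)$, with $\gamma_ip_i<1$, each with its own vector $b$. Set $\kappa_0=2p_0/(2-p_0)$ if $i=0$, and $\kappa_i=p_i/(1-p_i)$ if $i\ge1$.

Write $\mathcal F_{d,D}$ for the resulting class, all parameters other than $d,D$ being fixed. Define
$$\alpha_i=\prod_{l>i,\ l\text{ sparse}}(\beta_l\wedge1),\qquad \kappa^*=\max_{0\le i\le q}\frac{\kappa_i}{\alpha_i}. \tag{2}$$

### 2.2. Key ingredients

*Posteriors.* For a prior $\Pi$ and a working variance $\sigma^2>0$, let
$$\Pi^\sigma[df\mid X,Y]\ \propto\ \exp\Big\{-\frac1{2\sigma^2}\sum_{i=1}^n(Y_i-f(X_i))^2\Big\}\,\Pi(df).$$
When $\sigma_0>0$, the choice $\sigma^2=\sigma_0^2/\rho$ gives the $\rho$-posterior $\Pi_\rho$, which is called tempered if $\rho<1$. When $\sigma_0=0$, $\Pi^\sigma$ is the ordinary posterior of an emulator with nugget $\sigma^2$.

*The squared-exponential process.* For $A\in[0,\infty)^d$, let $W^A$ be the centred GP with covariance $\exp\{-\sum_jA_j^2(x_j-x_j')^2\}$. Expanding this covariance shows that, for any centre $u$,
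$$W^A(x)\overset{\rm law}=\sum_{\nu}Z_\nu e_\nu(x-u),\qquad e_\nu(x)=\frac{(\sqrt2A)^\nu x^\nu}{\sqrt{\nu!}}\,e^{-\sum_jA_j^2x_j^2}, \tag{3}$$
as processes, with independent standard normal $Z_\nu$. The nonzero $e_\nu$ form an orthonormal basis of the RKHS $\mathbb H^A$ [24]. For $h\in\mathbb H^A$, the Cameron–Martin formula gives [25, Lemma 5.2]
$$P(\|W^A-h\|_\mu\le\varepsilon)\ge e^{-\|h\|_{\mathbb H^A}^2/2}\,P(\|W^A\|_\mu\le\varepsilon). \tag{4}$$

### 2.3. Horseshoe Gaussian process priors

The half-horseshoe density $\pi_\tau$ is the density of $\tau|ZZ'|$, with $Z$ standard normal and $Z'$ an independent standard Cauchy variable. It is decreasing. The bounds in [6] give $\pi_\tau(t)\le\tau/t^2$ for $t>0$ and $\pi_\tau(t)\ge\tau/(5t^2)$ for $t\ge\tau$. Hence, for $a>0$,
$$\pi_\tau\big((a,\infty)\big)\le\frac\tau a,\qquad \pi_\tau\big([a,2a]\big)\ge\frac1{20}\Big(\frac a\tau\wedge\frac\tau a\Big). \tag{5}$$

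We use the priors of [8]. Let $\Psi$ be the projection of $\mathbb R$ onto $I$. The prior $\mathsf{HGP}(\tau)$ is the law of $\Psi(W^A)$ with independent $A_j\sim\pi_\tau$. The prior $\mathsf{Deep\text{-}HGP}(\bar q,D,\tau)$ is the law of $g_{\bar q}\circ\dots\circ g_0$, where the hidden layers have width $D$ and all coordinate functions are independent $\mathsf{HGP}(\tau)$ draws.

## 3. Main results I: shallow case and graded freezing

### 3.1. Rates when all variables are active

**Theorem 1.** *Let $\gamma p<1$, $\sigma_0>0$ and $0<\rho<1$. Let $\Pi=\mathsf{HGP}(\tau)$ with $\tau=1/(nd^2)$. There are $C,n_0$, depending only on $\gamma,p,K,\sigma_0,\rho$, such that whenever $n_d\ge n_0$,*
$$\sup_\mu\ \sup_{f_0\in\mathcal G_d(\gamma,p,K)}E_{f_0}\Pi_\rho\Big[\|f-f_0\|_\mu^2>n_d^{-(1-p/2)}\Lambda(n_d)^C\ \Big|\ X,Y\Big]\le2\exp(-n_d^{p/2}).$$

The prior depends only on $n$ and $d$. The inputs may be dependent, discrete or supported on a thin set. The rate remains polynomial when $\log d$ is as large as $n^{1-\delta}$.

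To see where the exponent comes from, note that a monomial $x^\nu$ has size roughly $A^\nu$ under (3), and at most roughly $b^\nu$ in $f_0$. When $A$ follows $b$, about $\delta^{-p}$ monomials have size above $\delta$, and the others have total variance about $\delta^{2-p}$. The scalings thus grade the interactions of all orders at once.

A proof has to overcome three obstacles. The factor $(|\nu|!)^\gamma$ is not a product over coordinates. Monomials do not belong to $\mathbb H^A$. For a general $\mu$, the discarded terms of $f_0$ are not orthogonal. Section 7 deals with all three.

The next result shows that the exponent and the location of the threshold $\gamma p=1$ are both sharp.

**Theorem 2.** *Let $\mu$ be uniform, $d\ge n$ and $\sigma_0>0$, and let $n_d$ be large enough. The minimax risk $\mathcal R=\inf_{\hat f}\sup_{f_0\in\mathcal G_d(\gamma,p,K)}E_{f_0}\|\hat f-f_0\|_\mu^2$ satisfies*
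$$\text{(i)}\quad\mathcal R\ge c\,n_d^{-(1-p/2)},\qquad\qquad\text{(ii)}\quad\mathcal R\ge\exp\{-C(\log n)^{1/(\gamma p)}\}.$$
*In particular, no estimator has a polynomial rate if $\gamma p>1$.*

### 3.2. Noiseless observations

For a deterministic simulator, we take the nugget to be the square of the desired accuracy.

**Theorem 3.** *Let $\gamma p<1$ and $\sigma_0=0$.*

*(i) Let $\Pi=\mathsf{HGP}(\tau)$ with $\tau=(\sigma/d)^2$. There are $C,\sigma^*$, depending only on $\gamma,p,K$, such that if $\sigma\le\sigma^*$ and*
$$n\ge\sigma^{-\kappa}\Lambda(1/\sigma)^C\log(d/\sigma),$$
*then for every $\mu$ and every $f_0\in\mathcal G_d(\gamma,p,K)$,*
$$E_{f_0}\Pi^\sigma\Big[\mu\big(|f-f_0|>\sigma\big)>\frac1{\log(1/\sigma)}\ \Big|\ X,Y\Big]\le2\exp(-\sigma^{-\kappa}).$$

*(ii) Let $\mu$ be uniform and $d\ge2n$. For any deterministic algorithm that computes $\hat f$ from $n$ sequentially chosen evaluations, some $f_0\in\mathcal G_d(\gamma,p,K)$ satisfies $\mu(|\hat f-f_0|\ge cn^{-1/\kappa})\ge1/24$.*

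Since $1/\kappa=1/p-1/2$, the accuracy for polynomial $d$ is $n^{1/2-1/p+o(1)}$, which is faster than $n^{-1/2}$. The prior needs the target accuracy but no information on $b$, $p$ or $\gamma$.

**Remark 1.** The proofs bound the prior mass of $W^A$ itself. So Theorem 3 also holds without $\Psi$. Theorem 1 holds without $\Psi$ in the prior if $\Psi$ is applied to the posterior draws. The posterior given $A$ is then Gaussian.

### 3.3. Selecting variables is not enough

Consider the function
$$f_0(x)=\frac14\Big\{\frac1{3-x_1}+\sum_{j=2}^dj^{-2/p}x_j\Big\}. \tag{6}$$
It belongs to $\mathcal G_d(1,p,2)$, with $b_1=1/2$ and $b_j=j^{-2/p}$ for $j\ge2$.

**Theorem 4.** *Let $\mu$ be uniform, $d=d_n\ge n$, $\sigma_0>0$ and $0<\rho\le1$. Let $\Pi$ be the law of $\Psi(W^A)$ with $A_j=a\mathbf 1\{j\in J\}$, where $(a,J)$ has any distribution, possibly depending on $n$. For $f_0$ in (6) and some $C=C(p)$,*
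$$E_{f_0}\Pi_\rho\big[\|f-f_0\|_\mu\le e^{-C\sqrt{\log n}}\mid X,Y\big]\to0.$$

Selection followed by a common rescaling therefore has no polynomial rate at this function. For polynomial $d$ and small $p$, the tempered horseshoe posterior learns it at an almost parametric rate.

## 4. Main results II: deep processes with wide layers

**Theorem 5.** *Let $\sigma_0>0$ and $0<\rho<1$, and fix $\bar q\ge q$. Let $d\le D$ depend on $n$ in any way such that $n_D=n/\log(nD)\to\infty$. Let $\Pi=\mathsf{Deep\text{-}HGP}(\bar q,D,\tau)$ with $\tau=1/(nD^2)$. Then, for every $\eta>0$,*
$$\sup_\mu\ \sup_{f_0\in\mathcal F_{d,D}}E_{f_0}\Pi_\rho\Big[\|f-f_0\|_\mu>n_D^{-\frac1{2+\kappa^*}+\eta}\ \Big|\ X,Y\Big]\to0.$$
*Suppose further that $\mu$ is uniform, $d\ge n$, and the maximum in (2) is attained at a sparse layer or at $i=0$. Then the minimax squared risk over $\mathcal F_{d,D}$ is at least $cn^{-2/(2+\kappa^*)}$ for large $n$.*

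With only sparse layers, this is the exponent of [23, 8]. With dense layers, every input and every hidden unit may affect the output. Growing hidden widths were left open in [8, Remark 2].

For instance, let $f_0=g\circ h$ with $h\in\mathcal G_d(\gamma,p,K)$ and $g$ a $\beta$-Hölder function, such as a nonsmooth cost applied to a simulator output. The optimal exponent is then given by $\kappa^*=\max\{\kappa/(\beta\wedge1),1/\beta\}$. A single layer cannot come close to this.

**Theorem 6.** *Let $\mu$ be uniform, $d=d_n\ge n$, $\sigma_0>0$, $0<\rho\le1$ and $\beta>0$. Put $b_j=2^{-1/p}j^{-2/p}$. There are $g\in\mathcal S_1(\beta,1,2)$ and $C=C(p,\beta)$ with the following property. Let $f_0(x)=g(\sum_{j\le d}b_jx_j)$, and let $\Pi$ be the law of $\Psi(W^A)$ for any distribution of $A$, possibly depending on $n$. Then*
$$E_{f_0}\Pi_\rho\big[\|f-f_0\|_\mu\le(\log n)^{-C}\mid X,Y\big]\to0.$$

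A polynomial gap between Gaussian and deep Gaussian priors was proved in [13], for arbitrary centred Gaussian priors. Theorem 6 concerns one family of kernels. It allows any hyperprior on the scalings, and the gap is between a logarithmic rate and a polynomial one.

## 5. Discussion and open questions

Between a frozen direction and an active one lies a continuum of partly frozen directions. Our results show that this continuum has statistical value, since it lets one stationary kernel match the polynomial expansions used for parametric equations. The proofs use the horseshoe only through (5). Theorem 4 does not exclude selection priors that give the selected variables separate, possibly small, scalings.

*Posteriors and loss.* With noisy data our upper bounds require $\rho<1$. With noiseless data they control the error outside a small set, and we do not prove the corresponding $L^2$ rate. We make no claim about the cost of sampling.

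*Sharpness.* We do not know whether the factor $\Lambda^C$ is necessary, or what happens at $\gamma p=1$. The value $p_i/(1-p_i)$ for later dense layers is probably not optimal. For $\sum_jb_jg_j(x_j)$ with $\beta$-Hölder $g_j$ and $\sum_j b_j^p\le1$, Theorem 5 gives the univariate exponent when $p\le1/(1+\beta)$. The results of [28] suggest the larger range $p\le2/(1+2\beta)$.

## 6. Proof of the main results

*Preliminaries.* The following is a form of the prior mass argument for tempered posteriors [4] that allows small noise.

**Lemma 1.** *Let $\sigma_0^2\le\rho\sigma^2$ with $0\le\rho<1$, and put $N=n\varepsilon^2/\sigma^2$. Suppose that $\Pi[\|f-f_0\|_{\mu'}\le\varepsilon]\ge e^{-N}$ for every probability measure $\mu'$ on $I^d$. Then*
$$E_{f_0}\Pi^\sigma\Big[\int\{(f-f_0)^2\wedge\sigma^2\}\,d\mu>\frac{12\varepsilon^2}{1-\rho}\ \Big|\ X,Y\Big]\le2e^{-N/2}.$$

*Proof.* Put $r=f-f_0$. The posterior is proportional to $e^{L(f)}\Pi(df)$, where
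$$L(f)=\sigma^{-2}\sum_i\{\sigma_0\xi_ir(X_i)-r(X_i)^2/2\}.$$
Take $\mu'$ to be the empirical design measure, restrict $\Pi$ to the corresponding ball, and apply Jensen's inequality. This gives $\log\int e^Ld\Pi\ge-3N/2+Z$, where, given $X$, the variable $Z$ is centred Gaussian with variance at most $N$. Thus $\int e^Ld\Pi\ge e^{-5N/2}$ with probability at least $1-e^{-N/2}$.

Since $e^{-t}\le1-t/2$ on $[0,1]$,
$$Ee^{L(f)}\le\Big(\int e^{-(1-\rho)r^2/(2\sigma^2)}d\mu\Big)^n\le\exp\Big\{-\frac{n(1-\rho)}{4\sigma^2}\int(r^2\wedge\sigma^2)\,d\mu\Big\}.$$
This is at most $e^{-3N}$ on the set in the statement. Fubini's theorem completes the proof. ∎

We shall use that $|\Psi(w)-f_0|\le|w-f_0|\wedge2$, and that $r^2\le(1\vee4\sigma^{-2})(r^2\wedge\sigma^2)$ for $|r|\le2$. The prior mass estimates come from Corollary 1 in Section 7.

### 6.1. Proof of Theorem 1

Take $\sigma^2=\sigma_0^2/\rho$ and $\varepsilon^2=n_d^{-(1-p/2)}\Lambda(n_d)^{C_1}$. For large $n_d$ we have $n_d^{-1/2}\le\varepsilon\le\varepsilon_0$ and $\tau\le\varepsilon/(14d^{3/2})$. By Corollary 1(a), the negative log prior mass of each $\varepsilon$-ball in Lemma 1 is at most $2\varepsilon^{-\kappa}\Lambda(n_d)^C\log(nd)$.

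As $(1-p/2)(1+\kappa/2)=1$, we have $n\varepsilon^{2+\kappa}\ge\Lambda(n_d)^{C_1}\log(nd)$. For $C_1$ large, Lemma 1 therefore applies, with $N\ge2n_d^{p/2}$. ∎

### 6.2. Proof of Theorem 3(i)

Apply Lemma 1 with $\rho=0$ and $\varepsilon^2=\sigma^2/(12\log(1/\sigma))$, so that $N=n/(12\log(1/\sigma))$. For small $\sigma$ we have $\varepsilon\ge14\sigma^2$, which gives the condition on $\tau$ in Corollary 1(a). Also $\Lambda(1/\varepsilon)\le\Lambda(1/\sigma)^4$ and $\log(1/\sigma)\le\Lambda(1/\sigma)$.

For $C$ large, the assumption on $n$ thus implies both the prior mass condition and $N\ge2\sigma^{-\kappa}$. It remains to note that $\sigma^2\mu(|r|>\sigma)\le\int(r^2\wedge\sigma^2)\,d\mu$. ∎

### 6.3. Proof of the upper bound in Theorem 5

We may assume $q=\bar q$. Indeed, one can append layers that copy the output, viewed as sparse layers with $t_i=1$ and $\beta_i$ large. This leaves $\kappa^*$ unchanged. Fix $\bar\kappa>\kappa^*$ and a small $\varepsilon>0$.

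*Tolerances.* We give each unit $v$, with true function $h_v$, a tolerance $\varepsilon_v\in(0,\infty]$. The output receives $\varepsilon$. Going backwards, a unit $v$ in layer $i\ge1$ makes requests to its inputs, for a small constant $c$.

- If the layer is sparse, it requests $c\varepsilon_v^{1/(\beta_i\wedge1)}$ from each active input.
- If the layer is dense, it requests $c\varepsilon_vb_j^{p_i-1}$ from each input $j$ with $b_j>0$, where $b$ is the sensitivity vector of $h_v$.

The tolerance of a unit is the smallest request it receives, or $\infty$ if it receives none.

Let $\Sigma_i$ be the sum of $\varepsilon_v^{-\alpha_i\bar\kappa}$ over layer $i$. Then $\Sigma_{i-1}\le C\Sigma_i$. In a sparse layer this follows from $\alpha_{i-1}=\alpha_i(\beta_i\wedge1)$. In a dense layer $\alpha_{i-1}=\alpha_i$, and $\sum_jb_j^{(1-p_i)\alpha_i\bar\kappa}\le C$ because the exponent is at least $p_i$. Consequently
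$$\Sigma_i\le C\varepsilon^{-\bar\kappa}\ \text{ for all }i,\qquad\text{and so}\qquad\varepsilon_v\ge c\varepsilon^{1/\alpha_0}\ \text{ for all }v. \tag{7}$$

*Propagation of errors.* Fix a probability measure $\mu'$ on $I^d$. Let $\mu_0=\mu'$, and let $\mu_i$ be its image under the random map $g_{i-1}\circ\dots\circ g_0$. Consider the event
$$\|g_v-h_v\|_{\mu_i}\le\varepsilon_v/2\quad\text{for all }i\text{ and all units }v\text{ of layer }i\text{ with }\varepsilon_v<2. \tag{8}$$
We claim that on (8) the random and true outputs of every unit $v$, as functions of $x$, are within $\varepsilon_v$ in $L^2(\mu')$.

This is automatic if $\varepsilon_v\ge2$. Otherwise we argue by induction on the layer. Replacing the true inputs of $h_v$ by the random ones changes its output in $L^2(\mu')$ by at most $K\sum_jb_j\varepsilon_j\le cK^2\varepsilon_v$ in a dense layer. In a sparse layer the change is at most $C\sum_{j\text{ active}}\varepsilon_j^{\beta_i\wedge1}$, by Jensen's inequality. Both are at most $\varepsilon_v/2$ for small $c$, which proves the claim.

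*Prior mass.* Take $\varepsilon=C_1n_D^{-1/(2+\bar\kappa)}$. We have $\alpha_0(2+\bar\kappa)>1$. This is clear if $\alpha_0=1$. Otherwise the first sparse layer $l\ge1$ with $\beta_l<1$ has $\alpha_l\beta_l=\alpha_0$, so $\kappa^*\ge1/\alpha_0$. By (7), $n\min_v\varepsilon_v\to\infty$.

Corollary 1 therefore applies to each unit in (8), at radius $\varepsilon_0\varepsilon_v/2$. It is uniform in the measure, so we may apply it conditionally on the earlier layers. The event (8) then has negative log probability at most
$$C\log(nD)\sum_i\Sigma_i\le C\varepsilon^{-\bar\kappa}\log(nD)\le\rho n\varepsilon^2/\sigma_0^2,$$
for $C_1$ large. Apply Lemma 1, with $\bar\kappa$ close enough to $\kappa^*$. ∎

### 6.4. Proof of Theorems 4 and 6

For $|f|\le1$, the exponential weight defining $\Pi_\rho$ lies between $\exp\{-\sum_i(|Y_i|+1)^2/(2\sigma_0^2)\}$ and $1$. With probability tending to one, the posterior is thus at most $e^{Cn}$ times the prior. It suffices to show that the ball in each theorem has probability at most $e^{-n^2/3}$ for every allowed $A$. We use Lemmas 2 and 3 of Appendix C, with the constant $C_*$ and the difference operator $\mathcal D$ defined there.

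*Theorem 4.* Take $j=1$, $k=\lceil\sqrt{\log n}\rceil$ and $h=1/k$. The mean value theorem for differences gives
$$\mathcal Df_0\ge\tfrac14\,2^{-k}h^kk!\,4^{-k-1}\ge\delta:=(8e)^{-k}/16.$$
Put $a_0=(\delta/(4n))^{1/k}\ge e^{-C\sqrt{\log n}}$ and $J_0=\lceil C_*a_0^{-2}\log n\rceil\le e^{C\sqrt{\log n}}$.

If $A_1\le a_0$, Lemma 3 applies. If $A_1>a_0$ and $|J|\ge J_0$, Lemma 2 applies. If $|J|<J_0$, some $j\in\{2,\dots,J_0+1\}$ is not selected, and every draw is at distance at least $j^{-2/p}/(4\sqrt3)$ from $f_0$. In all cases the ball of radius $e^{-C\sqrt{\log n}}$ has the required small probability, for $C$ large.

*Theorem 6.* Let
$$g(u)=c_0\sum_{m\ge1}2^{-m(\beta+1)}\cos(\omega_mu),\qquad\omega_m=2^m\pi/b_1,$$
with $c_0$ so small that $g$ has $\beta$-Hölder norm at most $1/2$. Put $k=\lceil2\log_2n\rceil$ and $J_0=\lceil4C_*\log n\rceil$.

If $A_j>1/2$ for all $2\le j\le J_0+1$, Lemma 2 applies. Otherwise choose $j$ in this range with $A_j\le1/2$. Let $m$ be minimal such that $h=j^{2/p}2^{-m}\le1/k$. Then $2^m\le(\log n)^C$ and $\omega_mb_jh=\pi$, so $\mathcal D$ multiplies $\cos(\omega_m\langle b,x\rangle)$ by $(-1)^k$.

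Distinct frequencies are orthogonal under integration in $x_1$. Hence
$$E|\mathcal Df_0(x)|\ge\big|E[\mathcal Df_0(x)\cos(\omega_m\langle b,x\rangle)]\big|=\tfrac12c_02^{-m(\beta+1)}=:\delta\ge(\log n)^{-C}.$$
Since $A_j^k\le n^{-2}\le\delta/(4n)$ for large $n$, Lemma 3 gives the result. ∎

## 7. Dimension-free bounds for multibandwidth Gaussian processes

Let $B\in[0,\infty)^d$, and split the coordinates into $H=\{j:B_j>1\}$ and its complement $G$. Call $f:I^d\to I$ *$(B,M,\varepsilon)$-regular* if the following holds. For each $u\in I^H\times\{0\}^G$ there is a polynomial $P_u(x)=\sum_\nu c_\nu(u)(x-u)^\nu$ such that
$$|c_\nu(u)|\le M\frac{B^\nu}{\nu!},\qquad|P_u(x)-f(x)|\le\varepsilon\ \text{ whenever }x\in I^d\text{ and }\max_jB_j|x_j-u_j|\le1.$$
The degrees are required to be bounded in $u$, and the coefficients to be continuous in $u$.

With independent $A_j\sim\pi_\tau$, define
$$\varphi_f(\varepsilon)=\sup_\mu\big\{-\log P(\|W^A-f\|_\mu\le\varepsilon)\big\},$$
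where the probability is over both $A$ and the process.

**Theorem 7 (graded freezing).** *Let $0<p<1$, $M\ge1$, $0<\varepsilon\le1/2$ and $\tau\le\varepsilon/(2d^{3/2})$. Let $f$ be $(B,M,\varepsilon)$-regular, and set*
$$k=|H|,\quad V=B^H,\quad S=\sum_{j\in G}B_j^p,\quad\ell=2+k+S+\log(M/\varepsilon),\quad Q=Me^S\ell^{k+1}.$$
*Then, for a constant $C$ depending only on $p$,*
$$\varphi_f(7\varepsilon)\le Q^C\,V\,\varepsilon^{-2p/(2-p)}\log(1/\tau).$$

The proof is in Appendix A. Its main step is a random choice of scalings that supplies the orthogonality missing from $\mu$.

**Corollary 1.** *There are $\varepsilon_0\in(0,1)$ and $C$, depending only on the class parameters and on $\kappa'$ below, such that the following hold for $\varepsilon\le\varepsilon_0$ and $\tau\le\varepsilon/(14d^{3/2})$.*

*(a) If $f\in\mathcal G_d(\gamma,p,K)$ and $\gamma p<1$, then $\varphi_f(\varepsilon)\le\varepsilon^{-\kappa}\Lambda(1/\varepsilon)^C\log(1/\tau)$.*

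*(b) If $f\in\mathcal S_d(\beta,t,K)$ and $\kappa'>t/\beta$, then $\varphi_f(\varepsilon)\le\varepsilon^{-\kappa'}\log(1/\tau)$.*

*Proof.* We check regularity at accuracy $\varepsilon'=\varepsilon/7$, with $M=K$, and apply Theorem 7.

(a) Let $T=\lceil\log(1/\varepsilon')\rceil$ and $B=T^\gamma b$. Then $\|\partial^\nu f\|_\infty\le KB^\nu$ for $|\nu|\le T$, and $\sum_jB_j^p\le KT^{\gamma p}$. Let $P_u$ be the Taylor polynomial of total degree $T-1$. On the required set its error is at most
$$\frac K{T!}\Big(\sum_j(B_j\wedge1)\Big)^T\le K\big(eKT^{\gamma p-1}\big)^T\le e^{-T}\le\varepsilon'$$
for large $T$. Moreover $k+S\le KT^{\gamma p}$, $\log V\le KT^{\gamma p}/p$ and $\ell\le CT$. Hence $\log(Q^CV)\le CT^{\gamma p}\log T$.

(b) Take $B_j=C\varepsilon^{-1/\beta}$ on the active coordinates and $B_j=0$ elsewhere. Use the Taylor polynomials of the largest degree strictly below $\beta$. Then $S=0$, $V\le C\varepsilon^{-t/\beta}$, and $Q$ is bounded by a power of $\log(1/\varepsilon)$. Choose $p$ with $2p/(2-p)<\kappa'-t/\beta$. ∎

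**Remark 2.** Supremum norm balls, as used in [8], cannot give Theorem 1. For $d\ge s$, the class $\mathcal G_d$ contains $e^{cs}$ linear functions at mutual supremum distance at least $cs^{1-1/p}$. In that norm, every prior therefore has worst-case exponent at least $p/(1-p)$, which exceeds $\kappa$.

## Appendix A: Proof of Theorem 7

Fix $\mu$. Constants in this appendix depend only on $p$. As $Q\ge2$, any of the factors $C$, $C^k$, $e^{CS}$ and $\log(1/\varepsilon)$ can be absorbed into $Q^C$.

We repeatedly use the following bound, valid for $0\le r_j\le2$:
$$\sum_\nu9^{|\nu|}\Big(\frac{r^{2\nu}}{\nu!}\Big)^{p/2}=\prod_j\sum_{m\ge0}\frac{9^mr_j^{pm}}{(m!)^{p/2}}\le\prod_j(1+Cr_j^p)\le\exp\Big(C\sum_jr_j^p\Big). \tag{9}$$

Write $x=(y,z)\in I^H\times I^G$. Until Step 5, fix scalings $A_j\in[\ell B_j,2\ell B_j]$ for $j\in H$. Let $\mathbb H_H$ be the corresponding RKHS of functions of $y$.

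### Step 1. Smoothing in the directions $H$

We construct a finite sum $F(y,z)=\sum_{\nu\in\mathbb N^G}F_\nu(y)z^\nu$ such that
$$\|F-f\|_\infty\le2\varepsilon,\qquad\|F_\nu\|_\infty\le Q^C\frac{B^\nu}{\nu!},\qquad\|F_\nu\|_{\mathbb H_H}\le Q^CV^{1/2}\frac{B^\nu}{\nu!}. \tag{10}$$
Supremum norms are taken over the cubes. If $H$ is empty, take $F=P_0$ and $\mathbb H_H=\mathbb R$.

Otherwise, for $v\in\mathbb R^H$ let $\bar v$ be the nearest point of $I^H$, and abbreviate $P_{(\bar v,0)}$ to $P_v$. Set $\Omega=\{v:|v_j|\le1+1/B_j\text{ for all }j\in H\}$ and
$$F(y,z)=\int_\Omega P_v(y,z)\,\phi(y-v)\,dv,\qquad\phi(y)=\prod_{j\in H}\frac{A_j}{\sqrt\pi}e^{-A_j^2y_j^2}.$$
This is an expectation over $v_j=y_j+\zeta_j/A_j$, with independent $\zeta_j\sim\mathcal N(0,1/2)$.

Let $Z=\exp(\sum_j|\zeta_j|/2)$, so that $EZ^2\le(2e^{1/4})^k\le e^k$. For $y\in I^H$ we have $B_j|y_j-\bar v_j|\le|\zeta_j|/\ell\le|\zeta_j|/2$. The coefficient of $z^\nu$ in $P_v(y,z)$ is thus at most $MZB^\nu/\nu!$ in absolute value. This proves the second bound in (10), and shows that $|P_v(y,z)|\le Me^SZ$.

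If $\max_j|\zeta_j|\le\ell$, then $v\in\Omega$ and $|P_v(x)-f(x)|\le\varepsilon$. The complementary event has probability at most $ke^{-\ell^2}$. By Cauchy–Schwarz, it contributes at most $2Me^{S+k/2}\sqrt k\,e^{-\ell^2/2}$ to $|F-f|$. This is at most $\varepsilon$ because $\ell^2/2\ge\ell$. The first bound in (10) follows.

For the third bound, re-expand $P_v$ in powers of $y-v$. Since $B_j|v_j-\bar v_j|\le1$ on $\Omega$, we obtain
$$F_\nu=\sum_{\alpha\in\mathbb N^H}g_{\alpha\nu}*\phi_\alpha,\qquad\phi_\alpha(y)=y^\alpha\phi(y),\qquad|g_{\alpha\nu}|\le Me^k\frac{B^\alpha B^\nu}{\alpha!\,\nu!}\mathbf 1_\Omega.$$
The squared norm of a function $h$ in $\mathbb H_H$ is at most $(2\pi)^{-k}\int|\hat h|^2/s$, where $s(\omega)=\prod_j(\sqrt\pi/A_j)e^{-\omega_j^2/(4A_j^2)}$ is the Fourier transform of the covariance.

Let $\mathsf H_m$ be the Hermite polynomials and put $t_j=\omega_j/(2A_j)$. Then
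$$|\hat\phi_\alpha(\omega)|=\prod_j(2A_j)^{-\alpha_j}|\mathsf H_{\alpha_j}(t_j)|e^{-t_j^2}.$$
The inequality $|\mathsf H_m(t)|e^{-t^2/2}\le\sqrt{2^mm!}$ of [14] and Plancherel's theorem give
$$\|g*\phi_\alpha\|_{\mathbb H_H}\le\|g\|_{L^2(\mathbb R^H)}\,(A^H)^{1/2}\sqrt{\alpha!}\,A^{-\alpha}.$$
Now $\Omega$ has volume at most $4^k$, $B_j/A_j\le1/2$ and $A^H\le(2\ell)^kV$. Summing over $\alpha$ completes the proof of (10).

### Step 2. A random choice of the small scalings

This step is a multilevel, tensorised version of Maurey's sampling argument [18]. Randomised telescoping sums are also used in [21].

Coordinates with $B_j=0$ do not occur in $F$, and we remove them from $G$. Let $U_j$, $j\in G$, be independent and uniform on $(0,1]$. For $l\in\mathbb N$ define
$$\Delta_l(U)=2^l\mathbf 1\{U\le2^{-l}\}-2^{l+1}\mathbf 1\{U\le2^{-l-1}\}.$$
These are multiples of Haar functions. They are centred and orthogonal, with $E\Delta_l^2=2^l$. For each $U\in(0,1]$,
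$$\sum_l\Delta_l(U)=1,\qquad\sum_l|\Delta_l(U)|\le\frac2U,\qquad\Delta_l(U)\ne0\ \Longrightarrow\ 2^l\le\frac1U. \tag{11}$$

For $J\subset G$ and $\mathbf l\in\mathbb N^J$, put
$$\Delta_{J,\mathbf l}=\prod_{j\in J}\Delta_{l_j}(U_j),\qquad w_{J,\mathbf l}=2^{|\mathbf l|}B^J.$$
The variables $\Delta_{J,\mathbf l}$ are mutually orthogonal, with second moments $2^{|\mathbf l|}$.

Let $F_{[J]}$ be the part of $F$ whose indices $\nu$ have support exactly $J$. By (10) and $e^{B_j}-1\le2B_j$, we have $\|F_{[J]}\|_\infty\le Q^C2^{|J|}B^J$. By (11), every realisation of $U$ gives an exact decomposition
$$F=\sum_{J,\mathbf l}\Delta_{J,\mathbf l}F_{[J]},$$
with finitely many nonzero terms.

Let $\bar m$ be the smallest integer with
$$2^{\bar m(1-p/2)}\ge Q^{C_0}/\varepsilon, \tag{12}$$
where $C_0\ge1$ is fixed below. Split the decomposition as $F=\sum_{m=0}^{\bar m+1}R_m$ according to the size of $w=w_{J,\mathbf l}$:

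- $R_0$ contains the terms with $w\ge1$;
- $R_m$ contains those with $2^{-m}\le w<2^{1-m}$, for $1\le m\le\bar m$;
- $R_{\bar m+1}$ contains those with $w<2^{-\bar m}$.

For $m\ge1$ the index set of $R_m$ is finite, and $w<2^{1-m}$ on it. Orthogonality in $U$ gives, whatever the measure $\mu$,
$$
\begin{aligned}
E\|R_m\|_\mu^2&\le Q^C\sum_{w_{J,\mathbf l}<2^{1-m}}4^{|J|}2^{-|\mathbf l|}w_{J,\mathbf l}^2\\
&\le Q^C2^{(1-m)(2-p)}\prod_{j\in G}\Big(1+4B_j^p\sum_{l\ge0}2^{-(1-p)l}\Big)\le Q^C2^{-m(2-p)}.
\end{aligned}
$$

Define
$$a_j=1\wedge\frac{B_j}{U_j},\qquad\Gamma=\prod_{j\in G}\Big(1\vee\frac{B_j}{U_j}\Big).$$
Then $E\sum_ja_j^p\le S/(1-p)$ and $E\log\Gamma=\sum_{j\in G}B_j\le S$. Apply Markov's inequality at level $1/4$ to these two quantities and to $\sum_{m=1}^{\bar m+1}2^{m(2-p)}\|R_m\|_\mu^2$. We can then fix a realisation of $U$ for which
$$\sum_ja_j^p\le\frac{4S}{1-p},\qquad\Gamma\le e^{4S},\qquad\|R_m\|_\mu\le(\bar m+1)^{1/2}Q^C2^{-m(1-p/2)} \tag{13}$$
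for $1\le m\le\bar m+1$.

For $m\le\bar m$, write $R_m=\sum_\nu\theta_{m\nu}F_\nu z^\nu$. By (11) and $B_j\le a_j$,
$$|\theta_{m\nu}|B^\nu\le\Gamma(2a)^\nu,\qquad\theta_{m\nu}\ne0\ \Longrightarrow\ 2^m\Gamma a^{\operatorname{supp}\nu}\ge1. \tag{14}$$
The first inequality gives $\|R_0\|_\infty\le Q^C\Gamma\exp(2\sum_ja_j)\le Q^C$. So the last bound in (13) also holds for $m=0$.

The implication in (14) shows that $R_0,\dots,R_{\bar m}$ involve only the variables in $H\cup G'$, where
$$G'=\{j\in G:a_j\ge2^{-\bar m}/\Gamma\},\qquad|G'|\le(2^{\bar m}\Gamma)^p\sum_ja_j^p\le Q^C2^{\bar mp}. \tag{15}$$

### Step 3. Approximation in the RKHS

Take any $A_j\in[a_j,2a_j]$ for $j\in G'$. Let $\tilde A$ equal $A$ on $H\cup G'$ and zero elsewhere. In this step all multi-indices belong to $\mathbb N^{G'}$. By (3) and the product structure of the covariance,
$$\Big\|e^{-\sum_{j\in G'}A_j^2z_j^2}\sum_\lambda u_\lambda(y)z^\lambda\Big\|_{\mathbb H^{\tilde A}}^2=\sum_\lambda\|u_\lambda\|_{\mathbb H_H}^2\frac{\lambda!}{2^{|\lambda|}A^{2\lambda}}. \tag{16}$$

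We must compensate for the Gaussian factor, and we do so less accurately for the smaller pieces $R_m$. Put $t_\eta=A^{2\eta}/\eta!$, so that $\sum_\eta t_\eta z^{2\eta}=\exp(\sum_{j\in G'}A_j^2z_j^2)$. Define
$$h=\sum_{m=0}^{\bar m}h_m,\qquad h_m=R_m\,e^{-\sum_{j\in G'}A_j^2z_j^2}\sum_{t_\eta\ge2^{m-\bar m}}t_\eta z^{2\eta}.$$

*The error.* By (9) and (13),
$$|h_m-R_m|\le|R_m|\sum_{t_\eta<2^{m-\bar m}}t_\eta\le|R_m|\,Q^C2^{(m-\bar m)(1-p/2)}.$$
Together with (13), this gives
$$\|h-F\|_\mu\le(\bar m+2)^{3/2}Q^C2^{-\bar m(1-p/2)}.$$
The constants so far do not depend on $C_0$, and $\bar m+2\le CC_0Q$. By (12), for all sufficiently large $C_0$ the last bound is at most $\varepsilon$. Hence
$$\|h-f\|_\mu\le3\varepsilon. \tag{17}$$

*The norm.* A given $\lambda$ has at most $2^{|\lambda|}$ representations $\lambda=\nu+2\eta$. Each satisfies $\lambda!\le3^{|\lambda|}\nu!(\eta!)^2$, by the multinomial theorem. Apply Cauchy–Schwarz to each coefficient in (16), and then use (10), (14) and $a_j\le A_j$. This gives
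$$\|h_m\|_{\mathbb H^{\tilde A}}^2\le Q^CV\Big(\sum_{\theta_{m\nu}\ne0}\frac{12^{|\nu|}}{\nu!}\Big)\Big(\sum_{t_\eta\ge2^{m-\bar m}}9^{|\eta|}\Big).$$
By (14), the first sum is at most $(2^m\Gamma)^p\prod_j(1+e^{12}a_j^p)\le Q^C2^{mp}$. By (9), the second is at most $Q^C2^{(\bar m-m)p/2}$. Therefore
$$\|h\|_{\mathbb H^{\tilde A}}^2\le(\bar m+1)^2Q^CV2^{\bar mp}. \tag{18}$$

### Step 4. The small ball probability

Partition $I^H$ into $\prod_{j\in H}\lceil A_j\rceil\le Q^CV$ boxes with half-sides at most $1/A_j$. On each box use (3) for $W^{\tilde A}$, with $u$ the centre of the box and $u_j=0$ outside $H$. There
$$e_\nu(x-u)^2\le s_\nu:=2^{|\nu|}r^{2\nu}/\nu!,$$
where $r_j=1$ on $H$ and $r_j=A_j$ on $G'$. By (9), $\sum_\nu s_\nu^{p/2}\le Q^C$.

At most $Q^C2^{\bar mp}$ indices have $s_\nu\ge4^{-\bar m}$. The remaining terms have pointwise variance at most $Q^C2^{-\bar m(2-p)}$. This is at most $\varepsilon^2/4$ for large $C_0$, and we now fix $C_0$. By (12), $2^{\bar mp}\le Q^C\varepsilon^{-\kappa}$ and $\bar m\le Q^C$.

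The retained functions, multiplied by the indicators of their boxes, span a space of dimension $N_0\le Q^CV\varepsilon^{-\kappa}$. The mean squared $L^2(\mu)$ distance of $W^{\tilde A}$ to this space is at most $\varepsilon^2/4$. The decreasing eigenvalues $\lambda_i$ of its covariance operator on $L^2(\mu)$ therefore satisfy $\sum_i\lambda_i=1$ and $\sum_{i>N_0}\lambda_i\le\varepsilon^2/4$.

In law, $\|W^{\tilde A}\|_\mu^2=\sum_i\lambda_iZ_i^2$. Require $|Z_i|\le\varepsilon/\sqrt2$ for $i\le N_0$, and apply Markov's inequality to the remaining terms. This gives
$$P(\|W^{\tilde A}\|_\mu\le\varepsilon)\ge\tfrac12(\varepsilon/2)^{N_0}.$$
Combining this with (4), (17) and (18), we obtain
$$-\log P(\|W^{\tilde A}-f\|_\mu\le4\varepsilon)\le Q^CV\varepsilon^{-\kappa}. \tag{19}$$

### Step 5. Freezing the other directions

Let $G_0$ be the complement of $H\cup G'$ in $\{1,\dots,d\}$. Suppose that $A_j\le\varepsilon/\sqrt d$ on $G_0$. By (5) and a union bound, this has prior probability at least $1/2$.

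In (3) with $u=0$, separate the indices that vanish on $G_0$ from the others. Then, in law,
$$W^A=\chi W^{\tilde A}+W',\qquad\chi(x)=\exp\Big(-\sum_{j\in G_0}A_j^2x_j^2\Big)\in[1-\varepsilon^2,1].$$
The process $W'$ is centred, is independent of $W^{\tilde A}$, and has variance $1-\chi^2\le2\varepsilon^2$. So $\|W'\|_\mu\le2\varepsilon$ with probability at least $1/2$. On the intersection of this event with that in (19),
$$\|W^A-f\|_\mu\le4\varepsilon+\varepsilon^2+2\varepsilon\le7\varepsilon.$$

It remains to account for the scalings in $H\cup G'$. By (5), an interval $[a,2a]$ has negative log probability at most $3+|\log a|+\log(1/\tau)$. By (15), $|G'|\le Q^C\varepsilon^{-\kappa}$ and $|\log a_j|\le Q^C$ on $G'$.

Thus, conditionally on any scalings $A_j\in[\ell B_j,2\ell B_j]$, $j\in H$, the event $\{\|W^A-f\|_\mu\le7\varepsilon\}$ has negative log probability at most $Q^CV\varepsilon^{-\kappa}\log(1/\tau)$. This bound does not depend on the realisation of $U$ chosen in Step 2. The condition on the scalings in $H$ has negative log probability at most
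$$k\{3+\log(1/\tau)\}+\log(\ell^kV)\le Q^CV\log(1/\tau).$$
Adding the two bounds proves the theorem. ∎

## Appendix B: Minimax lower bounds

Here $\mu$ is uniform. We use Fano's inequality in the following form. Suppose that a class contains at least $e^N$ functions, $N\ge3$, with mutual distances in $[r,r']$, and that $nr'^2\le\sigma_0^2N$. Then its minimax squared risk is at least $r^2/16$.

Every linear function $u(x)=\langle\theta,x\rangle$ satisfies $\int u^4d\mu\le3\|u\|_\mu^4$. By Hölder's inequality, $\int|u|\,d\mu\ge\|u\|_\mu/\sqrt3$.

### B.1. Theorem 2(i) and the lower bound in Theorem 5

Put $\psi_\alpha(u)=\operatorname{sgn}(u)|u|^\alpha$ for $0<\alpha\le1$. Every layer can copy coordinates, and a sparse layer $l$ can apply $\psi_{\beta_l\wedge1}$. Hence $\mathcal F_{d,D}$ contains $\psi_{\alpha_i}\circ u$ for every function $u$ on $I^d$ allowed in layer $i$. This device is from [23].

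*A dense first layer.* Take $\alpha=\alpha_0$ and $p=p_0$, or $\alpha=1$ for Theorem 2(i). For $4s\le d$, there are $\exp\{cs\log(d/s)\}$ subsets $J$ of size $s$ whose pairwise symmetric differences have size at least $s/2$ [17, Lemma 4.10]. The functions $u_J=s^{-1/p}\sum_{j\in J}x_j$ belong to $\mathcal G_d$. Their norms and mutual distances are of order $s^{-1/\kappa}$.

For real $u,v$ we have $\alpha|u-v|\le|\psi_\alpha(u)-\psi_\alpha(v)|(|u|+|v|)^{1-\alpha}$. By Cauchy–Schwarz and the moment inequality above, the functions $\psi_\alpha\circ u_J$ are $cs^{-\alpha/\kappa}$-separated. By Jensen's inequality, their norms are at most $s^{-\alpha/\kappa}$.

Choose $s$ minimal with $s^{1+2\alpha/\kappa}\ge C_1n_d$. As $d\ge n$, we have $\log(d/s)\ge c\log(nd)$ for large $n$. For $C_1$ large, Fano's inequality gives the lower bound $cn_d^{-2/(2+\kappa/\alpha)}$. For $\alpha=1$ the exponent is $1-p/2$.

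*A sparse layer.* Write $\alpha,\beta,t$ for its parameters. Let $\phi\ge0$ be a smooth nonzero function supported in $(0,1)^t$. Consider
$$u_\omega(x)=cm^{-\beta}\sum_{\mathbf k\in\{0,\dots,m-1\}^t}\omega_{\mathbf k}\,\phi\big(m(x_1,\dots,x_t)-\mathbf k\big),\qquad\omega_{\mathbf k}\in\{0,1\}.$$
For small $c$ these belong to $\mathcal S_d(\beta,t,K)$. The summands have disjoint supports. The Varshamov–Gilbert lemma thus gives $e^{cm^t}$ functions $\psi_\alpha\circ u_\omega$ with mutual distances of order $m^{-\alpha\beta}$. Take $m$ minimal with $m^{2\alpha\beta+t}\ge C_1n$. Fano's inequality gives the bound $cn^{-2\alpha\beta/(2\alpha\beta+t)}$. ∎

### B.2. Theorem 2(ii)

We use random signs in the manner of Salem and Zygmund [16]. Let $J=\lceil2\log_2n\rceil$. For $s\in\{0,1\}^J$, put $v_s(x)=\prod_{j\le J}\cos(\pi x_j-\pi s_j/2)$. These functions are orthogonal, with $\|v_s\|_\mu^2=2^{-J}$ and $\sum_sv_s^2=1$.

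For signs $\omega_s=\pm1$, let $u_\omega=\sum_s\omega_sv_s$. Differentiation in $x_j$, $j\le J$, translates this periodic function and multiplies it by $\pi$. Hence $\|\partial^\nu u_\omega\|_\infty\le\pi^{|\nu|}\|u_\omega\|_\infty$. In particular, $\|u_\omega\|_\infty$ is at most twice the maximum of $|u_\omega|$ over a fixed grid with $(CJ)^J$ points.

By Hoeffding's inequality, the proportion of $\omega$ with $\|u_\omega\|_\infty>J$ is at most $2(CJ)^Je^{-J^2/8}$, which is below $1/2$ for large $n$. A Hamming ball of radius $2^J/4$ contains a proportion at most $\exp(-2^J/8)$ of all sign vectors. A greedy choice therefore gives at least $e^{n^2/9}$ functions $u_\omega$, bounded by $J$, with mutual distances in $[1,2]$.

Put $\delta=\exp\{-\gamma(\pi J^{1/p})^{1/\gamma}\}$. The inequality $t^m/m!\le e^t$ gives $\delta\pi^m\le(m!)^\gamma J^{-m/p}$ for all $m$. So the functions $\delta u_\omega/J$ belong to $\mathcal G_d(\gamma,p,K)$, with $b_j=J^{-1/p}\mathbf 1\{j\le J\}$. Fano's inequality gives $\mathcal R\ge\delta^2/(16J^2)$, as required. ∎

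### B.3. Theorem 3(ii)

Run the algorithm on the zero function. Let $x^1,\dots,x^n$ be its queries and $\hat f$ its output. Consider the polytope of $\theta\in[-1,1]^{2n}$ with $\sum_{j\le2n}\theta_jx_j^i=0$ for all $i$. Any vertex $\theta$ has at least $n$ coordinates equal to $\pm1$.

The function $u=(2n)^{-1/p}\sum_{j\le2n}\theta_jx_j$ belongs to $\mathcal G_d$, and $\|u\|_\mu\ge cn^{-1/\kappa}$. The algorithm returns $\hat f$ for both $u$ and $-u$. By the Paley–Zygmund inequality, $\mu(|u|\ge\|u\|_\mu/\sqrt2)\ge1/12$. At every point, one of $|\hat f-u|$ and $|\hat f+u|$ is at least $|u|$. One of $\pm u$ therefore has the stated property. ∎

## Appendix C: Upper bounds on prior mass

Let $\mu$ be uniform, $\|f_0\|_\infty\le1/2$ and $n\ge2$. Fix $A$, and let $\mathcal E_\varepsilon$ be the event $\{\|\Psi(W^A)-f_0\|_\mu\le\varepsilon\}$. Section 6.4 deduces posterior lower bounds from the estimates below, in the spirit of [7]. Note that $\Psi(W^A)=W^A$ at any point where $|\Psi(W^A)-f_0|<1/2$.

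**Lemma 2.** *There is a universal $C_*$ such that if $\sum_j(A_j^2\wedge1)\ge C_*\log n$ and $\varepsilon\le1/50$, then $P(\mathcal E_\varepsilon)\le4e^{-n^2/2}$.*

*Proof.* Draw $m=n^2$ independent uniform points, independently of $W^A$. For $w\in[0,1]$, convexity gives $e^{-wt^2}\le1-w(1-e^{-t^2})$. The expected covariance of $W^A$ at two of these points is therefore at most $\exp\{-c\sum_j(A_j^2\wedge1)\}$.

For $C_*$ large, the off-diagonal covariances sum to at most $1/2$ with probability at least $3/4$. Call the points good in that case. The covariance matrix then has eigenvalues at least $1/2$, so every subvector of values has density at most $1$.

Fix a path in $\mathcal E_\varepsilon$. With probability at least $1/2$, its mean squared error at the points is at most $2\varepsilon^2$. So with probability at least $1/4$, the points are good and $|W^A-f_0|\le2\varepsilon$ at half of them or more. For fixed good points, the latter event has probability at most $2^m(4\varepsilon)^{m/2}\le e^{-m/2}$. Fubini's theorem gives the claim. ∎

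Fix a coordinate $j$, an integer $k\ge1$ and $0<h\le1/k$. With $\mathbf e_j$ the $j$-th unit vector, define
$$\mathcal Df(x)=2^{-k}\sum_{i=0}^k(-1)^{k-i}\binom kif(x+ih\mathbf e_j).$$
Let $x$ be uniform on $\{x\in I^d:x_j\le0\}$.

**Lemma 3.** *Suppose that $E|\mathcal Df_0(x)|\ge\delta>0$, that $A_j^k\le\delta/(4n)$, and that $\varepsilon^2\le\delta^3/(128k)$. Then $P(\mathcal E_\varepsilon)\le(4/\delta)e^{-n^2/2}$.*

*Proof.* Since $|\mathcal Df_0|\le1/2$, we have $\delta\le1/2$, and $|\mathcal Df_0(x)|\ge\delta/2$ with probability at least $\delta$.

Fix a path in $\mathcal E_\varepsilon$. Each point $x+ih\mathbf e_j$ has density at most $2$ with respect to $\mu$. The probability that the error exceeds $\delta/4$ at one of these $k+1$ points is thus at most $32(k+1)\varepsilon^2/\delta^2\le\delta/2$. Hence $|\mathcal DW^A(x)|\ge\delta/4$ with probability at least $\delta/2$ over $x$.

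For fixed $x$, the variable $\mathcal DW^A(x)$ is centred Gaussian. With $\omega\sim\mathcal N(0,2A_j^2)$, the spectral representation shows that its variance is
$$E\sin^{2k}(\omega h/2)\le(h/2)^{2k}(2kA_j^2)^k\le A_j^{2k}\le\Big(\frac\delta{4n}\Big)^2.$$
Fubini's theorem now gives $(\delta/2)P(\mathcal E_\varepsilon)\le2e^{-n^2/2}$. ∎
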